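\documentclass[a4paper,UKenglish]{lipics-v2021}
\usepackage{stmaryrd,mathtools}
\nolinenumbers

\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Wr}{\mathcal{W}_{\mathbf r}}
\newcommand{\Sem}{\mathbb{S}}
\newcommand{\Sr}{\mathbb{S}_{\mathbf r}}
\newcommand{\SP}{\mathbb{S}^{\mathbb P}_{\mathbf r}}
\newcommand{\oMPG}{\mathbf{oMPG}}
\newcommand{\roMPG}{\mathbf{roMPG}}
\newcommand{\Rel}{\mathbf{Rel}_D}
\newcommand{\Int}{\mathrm{Int}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\post}{\mathrm{post}}
\newcommand{\Str}{\mathrm{Str}}
\newcommand{\seq}{\mathbin{;}}
\newcommand{\den}[1]{\llbracket #1\rrbracket}
\newcommand{\myparagraph}[1]{\medskip\noindent\textbf{#1}\;}

\title{Compositionality of Mean Payoff Games by Loop Invariants}
\author{Claude}{}{}{}{}
\date{Autonomous unpublished manuscript}
\authorrunning{Claude}
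\Copyright{Claude}
\ccsdesc[100]{Theory of computation~Categorical semantics}
\keywords{compositionality, mean payoff game, loop invariant,
traced monoidal category, compact closed category}

\begin{document}
\maketitle

\begin{abstract}
Watanabe, Eberhart, Asada and Hasuo showed that the outcomes of memoryless
strategies in finite open mean payoff games form a compact closed functor. We
give a simpler proof of their theorem, with the same categories and the same
functor. It rests on one observation: feedback under the mean payoff condition
is described exactly by the existence of a loop invariant whose weights are
bounded below. This embeds the semantic category of plays in the category of
relations, where the trace is an existential quantifier. The trace axioms for
the semantics, the trace axioms for games, and compositionality are then all
inherited from relations.
\end{abstract}

\section{Introduction}

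This paper concerns the compositional approach to \emph{mean payoff games
(MPGs)}~\cite{EM79} due to Watanabe, Eberhart, Asada and Hasuo~\cite{WEAH23}.
They equip finite MPGs with entrances and exits, so that games become arrows of
a compact closed category $\oMPG$. The \emph{winning-position functor}
$\W\colon\oMPG\to\Sem$ records the outcomes of all pairs of memoryless
strategies. Their main theorem~\cite[Thm.~35]{WEAH23} says that $\W$ is a
compact closed functor. In particular,
\[
 \W(\A\seq\B)=\W(\A)\seq\W(\B),\qquad \W(\A\oplus\B)=\W(\A)\oplus\W(\B).
\]

The difficulty is that gluing games creates loops, and hence infinite plays
that belong to no single component. The argument of~\cite{WEAH23} meets this
difficulty twice. First, it needs \emph{decomposition equalities}, which compare
a play with the sequence of summaries of its segments (Props.~17 and~20 there).
Second, the semantic category $\SP$ of plays must be a \emph{traced symmetric
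monoidal category (TSMC)} (Prop.~23 there). Its monoidal structure is obtained
from a monad, and its trace axioms are checked one at a time, by comparing the
possibly infinite sequences that the two sides generate. Appendix~C
of~\cite{WEAH23} treats two of the axioms and leaves the others to similar
arguments.

We replace both steps by a single \emph{invariant rule}. A state is an open end
together with an accumulated weight, and a \emph{predicate} is a set of states
whose weights are bounded below. Write $\post_f(P)$ for the image of $P$ under
an arrow $f$ of $\SP$, with wins of player $\exists$ discarded. For predicates
$P$ and $P'$, the rule reads
\[
 \post_{\tr(f)}(P)=P'
 \quad\Longleftrightarrow\quad
 \post_f(Z+P)=Z+P'\ \text{ for some predicate } Z.
\]
The right-hand side mentions neither limits nor infinite plays; the winning
condition has become the requirement that $Z$ be bounded below. Moreover, the
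right-hand side is the ordinary trace of a \emph{relation}, and this relation
determines $f$. The required equations therefore reduce to reordering
conjunctions and existential quantifiers. We never compare two infinite plays,
and we check no trace axiom individually.

Our contributions are the following.
\begin{enumerate}
\item The invariant rule (Prop.~\ref{prop:inv}) and the resulting embedding of
 $\SP$ in relations (Thm.~\ref{thm:embed}).
\item A proof from it of the full compositionality theorem
 (Thm.~\ref{thm:main}), including the compact closure of $\oMPG$ and $\Sem$.
\end{enumerate}
As in~\cite{WEAH23}, games are finite, weights are arbitrary reals, and
strategies are memoryless. We use no result of~\cite{WEAH23}. We import two
standard facts, neither of which involves games: relations form a TSMC, and the
Int construction, by which $\oMPG$ and $\Sem$ are defined, turns a TSMC into a
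compact closed category~\cite{JSV96}. The pruned (``meager'') semantics used in
the implementation of~\cite{WEAH23} is not part of the theorem and is not
treated here.

\myparagraph{Related Work}
The closest work is~\cite{WEAH23}, which contains the only earlier proof of the
theorem that we know. We keep its definitions and its two last steps, namely
the passage to sets of sets of outcomes and the Int construction. That workflow
comes from the treatment of Markov decision processes in~\cite{WEAH23mdp}. For
open parity games, functoriality is proved in~\cite{WEAH21}.
Piedeleu~\cite{Pie25} builds an axiomatization on that result, and
Watanabe~\cite{Wat25} gives a compositional algorithm based on Pareto fronts.

Our method is closest to that of Arthan, Martin, Mathiesen and
Oliva~\cite{AMMO09}, who present Hoare logics as traced monoidal functors into
monotone relations. The view of the loop rule as preservation of the trace is
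theirs, and taking the reachable states as the invariant is the classical
completeness argument~\cite{Cook78}. In~\cite{AMMO09} the source category is
assumed to be traced, and the functor yields a logic. Here the functor is
faithful and serves to prove that its source is traced.

Our choice of predicates comes from the known connection between mean payoff
and energy conditions~\cite{BFLMS08,BCDGR11}. For a different algebraic
treatment of energy conditions, see~\cite{EFLQ13}. We also use two older
devices. One is to present a system as a one-step map with feedback on its
state space, as in~\cite{KSW02}. The other is that linear equations lift from
elements to subsets~\cite{Gau57}.

\myparagraph{Organization}
Games and their semantics are recalled in \S\ref{sec:defs}. The invariant rule
and the embedding are proved in \S\ref{sec:inv}, and the main theorem is
deduced in \S\ref{sec:functors}.

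\myparagraph{Notations}
The letters $X,Y,L$ denote finite sets. We write $+$ for disjoint union, also
of subsets of the summands. The objects of our TSMCs are natural numbers, where
$m$ stands for $[m]=\{1,\dots,m\}$ and $[m]+[n]$ is identified with $[m+n]$ in
order. We state definitions for arbitrary finite sets, so that any common
summand of a domain and a codomain can be traced out.

The \emph{operations} are the constants $\id$ and $\sigma$ (swap), sequential
composition $\seq$, sum $\oplus$, and trace $\tr$. A term in these operations is
\emph{linear} if no variable occurs twice. Every axiom of strict TSMCs equates
two linear terms with the same variables; see the list in
Appendix~\ref{app:axioms}.

\section{Open Mean Payoff Games and Their Semantics}\label{sec:defs}

The definitions in this section are those of~\cite{WEAH23}, in shorter
notation. We do not yet claim that the operations satisfy any equation.

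\subsection{Rightward Open Mean Payoff Games}

\begin{definition}[rightward open MPG (roMPG)]
An \emph{roMPG} $\A\colon X\to Y$, with \emph{entrances} $X$ and \emph{exits}
$Y$, consists of a finite set $Q$ of \emph{positions}, \emph{edges}
$E\subseteq(X+Q)\times(Y+Q)$, \emph{roles}
$\rho\colon Q\to\{\exists,\forall\}$ and \emph{weights}
$w\colon Q\to\mathbb R$. We require that $(\dagger)$ every entrance has exactly
one successor, and $(\ddagger)$ no exit has two predecessors. Games that differ
by a renaming of positions are identified.
\end{definition}

\begin{definition}[operations of $\roMPG$]\label{def:gameops}
The arrows of $\roMPG$ are the roMPGs. The games $\id$ and $\sigma$ have no
positions, and their edges form the identity and the swap bijection. The sum
$\oplus$ is disjoint union. For $\A\colon L+X\to L+Y$, the game
$\tr_L(\A)\colon X\to Y$ keeps $Q,\rho,w$. It has an edge from $s\in X+Q$ to
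$t\in Y+Q$ if and only if $\A$ has a \emph{chain}
\[
 s\to j_1\to\dots\to j_k\to t\qquad(k\ge0,\ \ j_1,\dots,j_k\in L),
\]
where each $j_i$ is entered as an exit and left as an
entrance.\footnote{In~\cite[Def.~12]{WEAH23} the quantifier over the
intermediate open ends is misprinted as universal.}
For $\A\colon X\to L$ and $\B\colon L\to Y$, the game $\A\seq\B$ is obtained by
tracing $L$ out of $\A\oplus\B\colon X+L\to L+Y$.
\end{definition}

The semantics distinguishes a play that meets no position from a play of total
weight $0$. We therefore let $M\coloneqq\mathbb R\cup\{\varepsilon\}$ be the
additive monoid of reals with a new unit $\varepsilon$ adjoined, and put
\[
 T(Y)\coloneqq M\times Y+\{\star_\exists,\star_\forall\}.
\]
Here $\star_p$ means that player $p$ wins, and $(\varepsilon,y)$ is the element
written $y$ in~\cite{WEAH23}. A real sequence $r_1,r_2,\dots$ satisfies the
\emph{MP condition} if $\liminf_n\frac1n(r_1+\dots+r_n)\ge0$.

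\begin{definition}[strategies and denotation]\label{def:den}
A (memoryless) \emph{strategy} $\tau_p\in\Str_p(\A)$ of player $p$ chooses a
successor for each position of role $p$ that has one. A \emph{profile} is a pair
$\tau=(\tau_\exists,\tau_\forall)$. We write $\tau(s)$ for the chosen successor
of a position $s$, or the unique successor of an entrance $s$. The \emph{play}
from an entrance $x$ is the maximal sequence $x,\tau(x),\tau^2(x),\dots$. Its
\emph{denotation} $\den{\A,\tau}(x)\in T(Y)$ is
\begin{itemize}
\item $(a,y)$ if the play ends at the exit $y$, where $a$ is the sum in $M$ of
 the weights of its positions;
\item $\star_p$ if it ends at a position of the opponent of $p$;
\item $\star_\exists$ or $\star_\forall$ if it is infinite, according as the
 weights of its positions satisfy the MP condition or not.
\end{itemize}
\end{definition}

\subsection{Semantic Domains}

\begin{definition}[tables]
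A \emph{table} $f\colon X\to Y$ is a function $X\to T(Y)$ that is
\emph{realizable}: if $f(x)=(\varepsilon,y)$, then $f(x')\notin M\times\{y\}$
for all $x'\ne x$. We call $(a,x)\in M\times X$ a \emph{state}, with
\emph{weight} $a$ and \emph{port} $x$. A table acts by the map
$\hat f\colon T(X)\to T(Y)$ given by
\[
 \hat f(\star_p)=\star_p,\qquad
 \hat f(a,x)=\begin{cases}
  (a+b,y)&\text{if }f(x)=(b,y),\\
  \star_p&\text{if }f(x)=\star_p.
 \end{cases}
\]
In the first case, $b$ is the \emph{increment} of the step from $x$ to $y$.
\end{definition}

\begin{definition}[operations of $\SP$]\label{def:tableops}
The arrows of $\SP$ are the tables. The tables $\id$ and $\sigma$ are the
identity and the swap bijection with increments $\varepsilon$. The sum $\oplus$
is disjoint union, and $f\seq g\coloneqq\hat g\circ f$.

For $f\colon L+X\to L+Y$, the \emph{run} from a state $c\in M\times X$ is the
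sequence $c,\hat f(c),\hat f^2(c),\dots$, stopped when it reaches $T(Y)$. If the
run from $(\varepsilon,x)$ is finite, $\tr_L(f)(x)$ is its last element.
Otherwise $\tr_L(f)(x)$ is $\star_\exists$ or $\star_\forall$, according as the
real increments of the run (skipping each $\varepsilon$) satisfy the MP
condition or not.
\end{definition}

A run is the ``semantic TDP'' of~\cite[Appendix~C]{WEAH23}, with partial sums
recorded in place of increments. The run from $(a,x)$ is the run from
$(\varepsilon,x)$ shifted by $a$, so it describes the action of $\tr_L(f)$ on
$(a,x)$ in the same way.

\begin{lemma}[the operations are well defined]\label{lem:wd}
\begin{enumerate}
\item The real increments of an infinite run form an infinite, ultimately
 periodic sequence. The operations on tables preserve realizability.
\item In Def.~\ref{def:gameops}, each edge of $\A$ out of $X+Q$ begins exactly
 one chain. The operations on games preserve $(\dagger)$ and $(\ddagger)$.
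\end{enumerate}
\end{lemma}

\begin{proof}
The claims about constants and sums are immediate.

(1) Each port of a run determines the next step. So an infinite run, which
starts outside $L$, eventually repeats a cycle of ports in $L$. The first port
that it visits on this cycle is entered both from outside the cycle and from
within it. By realizability, the latter step has a real increment. Next, a step
with increment $\varepsilon$ is the only step into its target. Hence, if the run
from $(\varepsilon,x)$ ends in $(\varepsilon,y)$, any run ending at the port $y$
retraces to the port $x$. Thus $\tr_L(f)$ is realizable. The same retracing,
over two steps, applies to $f\seq g$.

(2) By $(\dagger)$, an edge continues through $L$ in only one way. No element of
$L$ is repeated, since the first repeated one would have two predecessors. So
the continuation ends in $Y+Q$, which also gives $(\dagger)$ for $\tr_L(\A)$. By
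$(\ddagger)$, a chain ending at an exit is retraced uniquely, which gives
$(\ddagger)$ for $\tr_L(\A)$. Finally, $\seq$ is a trace of a sum.
\end{proof}

\begin{definition}[$\Sr$ and $\Wr$]
An arrow $X\to Y$ of $\Sr$ is a finite set of finite sets of tables $X\to Y$.
Each operation $e$, with $k\in\{0,1,2\}$ arguments, acts elementwise:
\begin{equation}\label{eq:lift}
 e(F_1,\dots,F_k)=
 \bigl\{\,\{e(f_1,\dots,f_k)\mid f_i\in G_i\text{ for all }i\}
 \bigm| G_i\in F_i\text{ for all }i\,\bigr\}.
\end{equation}
For an roMPG $\A$ we put
\[
 \Wr(\A)\coloneqq
 \bigl\{\,\{\den{\A,(\tau_\exists,\tau_\forall)}\mid
 \tau_\forall\in\Str_\forall(\A)\}\bigm|\tau_\exists\in\Str_\exists(\A)\,\bigr\}.
\]
\end{definition}

That each $\den{\A,\tau}$ is realizable will follow from~\eqref{eq:den} below.

\section{The Invariant Rule for Memoryless Plays}\label{sec:inv}

We now translate tables into relations between predicates.

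\begin{definition}[predicates and the TSMC $\Rel$]
A \emph{predicate} on $X$ is a set $P\subseteq M\times X$ whose real weights are
bounded below. We write $D(X)$ for the set of predicates on $X$, so that
$D(X+Y)\cong D(X)\times D(Y)$. An arrow $X\to Y$ of $\Rel$ is a relation
$R\subseteq D(X)\times D(Y)$. The identity is equality, $\sigma$ exchanges the
two summands, $\seq$ is relational composition, and
\begin{align*}
 (P_1+P_2,\,P_1'+P_2')\in R_1\oplus R_2
   &\iff (P_1,P_1')\in R_1\text{ and }(P_2,P_2')\in R_2,\\
 (P,P')\in\tr_L(R)
   &\iff (Z+P,\,Z+P')\in R\text{ for some }Z\in D(L).
\end{align*}
\end{definition}

This is the usual TSMC of relations under the cartesian product, restricted to
the powers of the set $D([1])$. Its axioms only reorder conjunctions and
existential quantifiers and substitute equals for equals. Each operation
preserves unions in each argument.

\begin{definition}[the relation $H(f)$]
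For a table $f\colon X\to Y$, let
\[
 \post_f(P)\coloneqq\hat f(P)\setminus\{\star_\exists\},\qquad
 H(f)\coloneqq\{(P,P')\in D(X)\times D(Y)\mid\post_f(P)=P'\}.
\]
\end{definition}

Intuitively, a win of $\exists$ leaves nothing more to check. A win of $\forall$
is a failure: no predicate contains $\star_\forall$, so $P$ is then related to
nothing. The next proposition is the heart of the proof.

\begin{proposition}[invariant rule]\label{prop:inv}
Let $f\colon L+X\to L+Y$ be a table, $P\in D(X)$ and $P'\in D(Y)$. Then
\[
 \post_{\tr_L(f)}(P)=P'
 \quad\Longleftrightarrow\quad
 \post_f(Z+P)=Z+P'\ \text{ for some }Z\in D(L).
\]
\end{proposition}

\begin{proof}
Consider the runs from the states in $P$. Let $Z_0$ be the set of states in
$M\times L$ that they visit. Let $P_0'\subseteq T(Y)$ be the set of last
elements, other than $\star_\exists$, of the finite ones. By construction,
\begin{equation}\label{eq:reach}
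 \post_f(Z_0+P)=Z_0+P_0'.
\end{equation}

The real increments of an infinite run are ultimately periodic
(Lem.~\ref{lem:wd}). If a period has length $k$ and sum $r$, the sum of the
first $n$ of them is $nr/k+O(1)$. So the MP condition and the boundedness from
below of the weights of the run are both equivalent to $r\ge0$. The runs from
$P$ are shifts of finitely many runs, by amounts that are bounded below. Hence
$Z_0\in D(L)$ if and only if every infinite run from $P$ satisfies the MP
condition.

Now $\post_{\tr_L(f)}(P)$ is $P_0'$, with $\star_\forall$ added if some infinite
run from $P$ fails the MP condition. Since $\star_\forall\notin P'$, the
left-hand side of the proposition is equivalent to
\begin{equation}\label{eq:crit}
 Z_0\in D(L)\quad\text{and}\quad P_0'=P'.
\end{equation}
If \eqref{eq:crit} holds, then $Z=Z_0$ satisfies the right-hand side,
by~\eqref{eq:reach}.

Conversely, let $Z\in D(L)$ satisfy $\post_f(Z+P)=Z+P'$. Induction along the
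runs gives $Z_0\subseteq Z$ and $P_0'\subseteq P'$; in particular
$Z_0\in D(L)$. It remains to show that each $c_0\in P'$ lies in $P_0'$. Every
element of $Z+P'$ has an $\hat f$-preimage in $Z+P$. So we can choose
$c_1,c_2,\ldots\in Z+P$ with $\hat f(c_j)=c_{j-1}$, stopping only when
$c_j\in P$. Starting from the port of $c_j$, the table $f$ first reaches $Y$
after exactly $j$ steps. These ports are therefore distinct, and the choice must
stop. Then $c_0$ is the last element of a run from $P$.
\end{proof}

\begin{example}
Take $X=\{x\}$, $L=\{\ell\}$ and $Y=\emptyset$, with $f(x)=(0,\ell)$ and
$f(\ell)=(r,\ell)$. For $P=\{(\varepsilon,x)\}$, the least solution of
$\post_f(Z+P)=Z$ is $\{0,r,2r,\dots\}\times\{\ell\}$. It is a predicate exactly
when $r\ge0$, that is, when $\exists$ wins the loop.
\end{example}

\begin{theorem}[embedding in relations]\label{thm:embed}
The map $H$ is injective on the tables $X\to Y$ and preserves all the
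operations. Hence $\SP$ is a TSMC, and $H\colon\SP\to\Rel$ is a faithful traced
symmetric monoidal functor.
\end{theorem}

\begin{proof}
The relation $H(f)$ relates $\{(\varepsilon,x)\}$ only to $\{f(x)\}$ if $f(x)$
is a state, only to $\emptyset$ if $f(x)=\star_\exists$, and to nothing if
$f(x)=\star_\forall$. So $H(f)$ determines $f$.

Preservation of $\id$, $\sigma$ and $\oplus$ is immediate, and preservation of
$\tr$ is Prop.~\ref{prop:inv}. For $\seq$, associativity in $M$ gives
$\widehat{f\seq g}=\hat g\circ\hat f$. If $\star_\forall\in\hat f(P)$, then
neither $H(f\seq g)$ nor $H(f)\seq H(g)$ relates $P$ to anything. Otherwise
$\post_f(P)$ is a predicate, because $f$ has finitely many increments, and
$\post_{f\seq g}(P)=\post_g(\post_f(P))$.

The two sides of any TSMC axiom in $\SP$ thus have the same image under $H$, so
they are equal.
\end{proof}

\section{Compositionality of the Winning-position Functors}\label{sec:functors}

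\subsection{From Games to Relations}

To apply \S\ref{sec:inv} to a game, we regard its positions as further ports.

\begin{definition}[move table]
Let $\tau$ be a profile on $\A\colon X\to Y$. The \emph{move table}
$\A_\tau\colon X+Q\to Y+Q$ is given by
\[
 \A_\tau(s)\coloneqq\begin{cases}
  (w(t),t)&\text{if }\tau(s)=t\in Q,\\
  (\varepsilon,t)&\text{if }\tau(s)=t\in Y,\\
  \star_p&\text{if $s$ has no successor and $p$ is the opponent of $\rho(s)$.}
 \end{cases}
\]
It is realizable by $(\ddagger)$. For $U,V\in D(Q)$, we define a relation from
$X$ to $Y$ by
\[
 \A_\tau[U,V]\coloneqq\{(P,P')\mid(P+U,\,P'+V)\in H(\A_\tau)\}.
\]
\end{definition}

When $Q$ is traced out, the run of $\A_\tau$ from $(\varepsilon,x)$ follows the
play from $x$ step by step, and its real increments are the weights of the
positions visited. So Defs.~\ref{def:den} and~\ref{def:tableops} give the first
equality below, and the invariant rule gives the second:
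\begin{equation}\label{eq:den}
 \den{\A,\tau}=\tr_Q(\A_\tau),\qquad
 H(\den{\A,\tau})=\bigcup_{U\in D(Q)}\A_\tau[U,U].
\end{equation}

Gluing games leaves their positions untouched, so $U$ and $V$ are carried along
as parameters.

\begin{lemma}[gluing]\label{lem:glue}
Let $e$ be a linear term with $k$ variables, and let $\A=e(\A^1,\dots,\A^k)$,
so that $Q=Q^1+\dots+Q^k$. There are surjections
$\prod_i\Str_p(\A^i)\to\Str_p(\A)$, one for each player $p$, with the following
property. If they send the profiles $\tau^1,\dots,\tau^k$ to $\tau$, then for
all $U_i,V_i\in D(Q^i)$,
\[
 \A_\tau[U_1+\dots+U_k,\ V_1+\dots+V_k]
 =e\bigl(\A^1_{\tau^1}[U_1,V_1],\dots,\A^k_{\tau^k}[U_k,V_k]\bigr).
\]
\end{lemma}

\begin{proof}
By induction on $e$, it suffices to treat a single operation. For $\id$,
$\sigma$ and $\oplus$, combine strategies by disjoint union. The move table is
then $\id$, $\sigma$ or the sum of the two move tables, and $H$ preserves these.

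Let $\A=\tr_L(\B)$. Given a strategy on $\B$, replace each chosen edge by the
edge of $\A$ defined by the chain that it begins (Lem.~\ref{lem:wd}). Every edge
of $\A$ arises in this way from an edge of $\B$ with the same source. We
therefore obtain a strategy on $\A$, and every strategy on $\A$ is obtained. If
the profile $\tau'$ is sent to $\tau$, then $\A_\tau=\tr_L(\B_{\tau'})$. Indeed,
the two games have the same dead ends, and from any other $s\in X+Q$ the run
follows the chosen chain, in which only the last step can have a real increment.
Thus $H(\A_\tau)=\tr_L(H(\B_{\tau'}))$. Fixing $U$ and $V$ gives
$\A_\tau[U,V]=\tr_L(\B_{\tau'}[U,V])$.

Finally, $\seq$ is the trace of a sum along the middle interface, for games and
for relations alike.
\end{proof}

\subsection{Compositionality for roMPGs}

\begin{proposition}[TSMCs $\Sr$ and $\roMPG$]\label{prop:tsmc}
Both $\Sr$ and $\roMPG$ are TSMCs.
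\end{proposition}

\begin{proof}
Let $e=e'$ be a TSMC axiom. By induction, \eqref{eq:lift} extends from single
operations to linear terms. Since $e$ and $e'$ have the same variables and agree
on tables, they agree in $\Sr$.

The games $\A=e(\A^1,\dots,\A^k)$ and $\A'=e'(\A^1,\dots,\A^k)$ have the same
positions, roles and weights. Let $\tau$ be a profile on $\A$. By
Lem.~\ref{lem:glue}, it comes from profiles on the $\A^i$, which in turn give a
profile $\tau'$ on $\A'$. Since $e=e'$ holds for relations, the lemma yields
$\A_\tau[U,V]=\A'_{\tau'}[U,V]$ for all $U,V$. That is,
$H(\A_\tau)=H(\A'_{\tau'})$, and so $\A_\tau=\A'_{\tau'}$. Every edge of $\A$
has the form $(s,\tau(s))$ for some $\tau$, and is therefore an edge of $\A'$.
By symmetry, $\A=\A'$.
\end{proof}

\begin{theorem}[compositionality for roMPGs]\label{thm:right}
The map $\Wr\colon\roMPG\to\Sr$, taken to be the identity on objects, is a
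traced symmetric monoidal functor.
\end{theorem}

\begin{proof}
Let $e$ be an operation, and take $\A$, $\tau^i$ and $\tau$ as in
Lem.~\ref{lem:glue}. By \eqref{eq:den}, the lemma, and the preservation of
unions by $e$,
\begin{align*}
 H(\den{\A,\tau})
 &=\bigcup_{U_1,\dots,U_k}
   e\bigl(\A^1_{\tau^1}[U_1,U_1],\dots,\A^k_{\tau^k}[U_k,U_k]\bigr)\\
 &=e\bigl(H(\den{\A^1,\tau^1}),\dots,H(\den{\A^k,\tau^k})\bigr).
\end{align*}
Since $H$ preserves $e$ and is injective,
$\den{\A,\tau}=e(\den{\A^1,\tau^1},\dots,\den{\A^k,\tau^k})$. Collect both sides
first over all $(\tau^i_\forall)_i$ and then over all $(\tau^i_\exists)_i$. The
left side gives $\Wr(\A)$, because the map on strategies is surjective for each
player separately. The right side gives $e(\Wr(\A^1),\dots,\Wr(\A^k))$,
by~\eqref{eq:lift}.
\end{proof}

\subsection{Compositionality for oMPGs}

We use the \emph{Int construction}~\cite{JSV96} in the following form. For a
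TSMC $\mathcal C$ with tensor $+$, there is a compact closed category
$\Int(\mathcal C)$ whose objects are pairs of objects of $\mathcal C$. Its arrows
$(m_{\mathbf r},m_{\mathbf l})\to(n_{\mathbf r},n_{\mathbf l})$ are the arrows
$m_{\mathbf r}+n_{\mathbf l}\to n_{\mathbf r}+m_{\mathbf l}$ of $\mathcal C$. Its
composition, tensor, identities, swaps, units and counits are given by terms in
the operations of $\mathcal C$, and these terms do not depend on $\mathcal C$.

\begin{definition}[$\oMPG$, $\Sem$ and $\W$]
As in~\cite{WEAH23}, let $\oMPG\coloneqq\Int(\roMPG)$ and
$\Sem\coloneqq\Int(\Sr)$. The arrows of $\oMPG$ are called \emph{open MPGs
(oMPGs)}. The map $\W$ is the identity on objects and is $\Wr$ on arrows.
\end{definition}

We arrive at the main theorem, which is~\cite[Thm.~35]{WEAH23}.

\begin{theorem}[compositionality for oMPGs]\label{thm:main}
The categories $\oMPG$ and $\Sem$ are compact closed, and
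$\W\colon\oMPG\to\Sem$ is a compact closed functor. It satisfies
\[
 \W(\A\seq\B)=\W(\A)\seq\W(\B),\qquad \W(\A\oplus\B)=\W(\A)\oplus\W(\B),
\]
and it preserves identities, swaps, units and counits.
\end{theorem}

\begin{proof}
By Prop.~\ref{prop:tsmc}, the Int construction applies to $\roMPG$ and $\Sr$.
Each part of the compact closed structure is given by the same term on both
sides, and $\Wr$ preserves every term by Thm.~\ref{thm:right}.
\end{proof}

\appendix

\section{Axioms of Traced Symmetric Monoidal Categories}\label{app:axioms}

A strict TSMC whose objects are the natural numbers under addition is defined by
all well-typed instances of the equations below~\cite{JSV96}. We list them so
that their linearity can be seen: in each equation, every arrow variable occurs
exactly once on each side.

\myparagraph{Category}
\[
 (f\seq g)\seq h=f\seq(g\seq h),\qquad \id\seq f=f=f\seq\id.
\]

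\myparagraph{Sum}
\begin{gather*}
 (f\oplus g)\oplus h=f\oplus(g\oplus h),\qquad
 \id_0\oplus f=f=f\oplus\id_0,\qquad
 \id_m\oplus\id_n=\id_{m+n},\\
 (f\seq g)\oplus(f'\seq g')=(f\oplus f')\seq(g\oplus g').
\end{gather*}

\myparagraph{Swap}
\begin{gather*}
 \sigma_{m,n}\seq\sigma_{n,m}=\id_{m+n},\qquad
 (f\oplus g)\seq\sigma=\sigma\seq(g\oplus f),\\
 \sigma_{l,m+n}=(\sigma_{l,m}\oplus\id_n)\seq(\id_m\oplus\sigma_{l,n}).
\end{gather*}

\myparagraph{Trace}
\begin{gather*}
 \tr_l\bigl((\id_l\oplus g)\seq f\seq(\id_l\oplus h)\bigr)
   =g\seq\tr_l(f)\seq h,\\
 \tr_l\bigl(f\seq(g\oplus\id_n)\bigr)
   =\tr_{l'}\bigl((g\oplus\id_m)\seq f\bigr),\qquad
 \tr_l(f\oplus g)=\tr_l(f)\oplus g,\\
 \tr_0(f)=f,\qquad
 \tr_{k+l}(f)=\tr_l(\tr_k(f)),\qquad
 \tr_l(\sigma_{l,l})=\id_l.
\end{gather*}

\end{document}
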